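# The Capacity of Distributional Preference Alignment: Stochastic Dominance from Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unpaired Alignment via Optimal Transport (AOT) trains a policy until the sorted rewards of the chosen samples exceed the sorted rewards of the rejected samples. We ask how many samples a model with $d$ parameters can fit in this sense when the labels carry no information. For pairwise losses such as DPO, the answer is Cover's capacity $2d$. We show that for linear rewards with Gaussian features the capacity of AOT is finite but superexponential, namely $\big(\Theta(d\log^5 d)\big)^{d/2}$. Beyond this capacity, two samples of size $n$ are ordered by first order stochastic dominance in some direction with probability $\frac1n\big(\Theta(d^{-2}\log^{5/2}n)\big)^{d-1}$. In particular, there is a sharp threshold at $d\sim 2\log n/\log\log n$. With two ReLU units, every sample can be fitted at every size.

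## 1. Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) compares each chosen response with one rejected response. Melnyk et al. (2024) replace these comparisons by First order Stochastic Dominance (FSD) between two reward distributions. Their method, AOT, sorts both lists of rewards and compares entries of equal rank. Each method imposes $n$ inequalities on $n$ chosen and $n$ rejected samples. In AOT, however, the model also determines which samples are compared.

We measure this freedom through the following question: *how much pure noise can be arranged into exact stochastic dominance?* Geometrically, we draw two clouds of $n$ points from the same Gaussian law on $\mathbb R^d$. We ask for a direction in which every order statistic of the first cloud exceeds the corresponding one of the second.

For a fixed pairing, Wendel (1962) and Cover (1965) show that the threshold is $n\sim2d$. The closest results we know concern directions in which an $n$-step symmetric random walk in $\mathbb R^d$ stays positive. Following Eldan (2014) and Tikhomirov and Youssef (2017), Kabluchko, Vysotsky and Zaporozhets (2017) located that threshold at $n\approx e^{2d}$. In both problems the feasible directions form a convex cone. Dominance also says that a walk stays nonnegative, but here the direction determines the *order of the steps*, and convexity is lost.

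Davidov and Peddada (2013) compare multivariate samples through projections, using a Mann–Whitney criterion to choose the direction. Work on projection pursuit (Bickel, Kur and Nadler, 2018; Huang, Sellke and Sun, 2026) studies unusual projections of a Gaussian cloud when $n$ is proportional to $d$. We know of no earlier result showing even that the capacity of dominance is finite. A union bound over the $O(n^{2d-2})$ linearly inducible orderings (Cover, 1967) is vacuous for every $d\ge2$.

Our main contribution is to determine the probability of spurious dominance up to a factor $C^{d}$, from the plane through the threshold. For linear rewards on Gaussian features, the resulting capacities compare as follows.

| Logistic objective | Number $n$ of noise samples fitted |
|---|---|
| DPO and paired AOT | $(2+o(1))\,d$ (by Wendel and Cover) |
| Unpaired AOT | $\big(\Theta(d\log^5d)\big)^{d/2}$ (Corollary 1) |

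## 2. Spurious Preference via First Order Stochastic Dominance

Let $f(x,y)\in\mathbb R^d$ be a feature vector of a prompt $x$ and a response $y$. We consider the policies
$$\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)\,e^{\langle\theta,f(x,y)\rangle},\qquad\theta\in\mathbb R^d.$$

**Assumption 1 (Features).** For every $x$, if $Y\sim\pi_{\rm ref}(\cdot|x)$ then $f(x,Y)\sim\mathcal N(0,I_d)$.

**Assumption 2 (Uninformative labels).** Given their prompts, the $n$ chosen and $n$ rejected responses are independent draws from $\pi_{\rm ref}$.

The reward is then $\log(\pi_\theta/\pi_{\rm ref})=\langle\theta,f\rangle-|\theta|^2/2$, and the constant cancels in every comparison. Put $N=2n$ and let $Z$ be the $N\times d$ matrix of features, with the chosen rows first. Its entries are independent standard Gaussians.

**Distributional Unpaired Preference.** Write $Z\theta=(u_\theta,v_\theta)\in\mathbb R^n\times\mathbb R^n$, and let $u^{(i)}$ denote the $i$-th largest entry of $u$. For $\beta>0$, the empirical unpaired AOT objective is
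$$\frac1n\sum_{i=1}^n h\big(u^{(i)}_\theta-v^{(i)}_\theta\big),\qquad h(t)=\log(1+e^{-\beta t}).\tag{1}$$
Its population version equals $\log2$ for every $\theta$.

**Definition 1 (Spurious Dominance).** Let $A=\{(u,v):u^{(i)}>v^{(i)}\text{ for all }i\}$. The probability of spurious dominance is
$$p(n,d)=\mathbb P\big(Z\theta\in A\text{ for some }\theta\in\mathbb R^d\big).$$

On this event the infimum of (1) is zero, by scaling $\theta$. Off it, the infimum is at least $(\log 2)/n$. Note that $p(n,d)$ is nondecreasing in $d$.

**Pointwise and Paired Preference.** The DPO loss has infimum zero exactly when the $n$ differences $Z_i-Z_{n+i}$ lie in an open half-space through the origin. The same holds for paired AOT with the logistic loss, since its smallest policy margin must tend to $+\infty$. By Wendel's formula, this has probability $2^{1-n}\sum_{k<d}\binom{n-1}{k}$.

## 3. AOT as a Random Walk

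**Dominance via Sorting.** For $z=(u,v)$, give the chosen coordinates the sign $\sigma_i=1$ and the rejected ones the sign $\sigma_i=-1$. Let $t_1>\dots>t_N$ be the pooled sorted values, and let $S_k$ be the sum of the signs of the $k$ largest. Then $z\in A$ if and only if $S_k\ge0$ for all $k$.

Under the standard Gaussian measure $\gamma$ on $\mathbb R^N$, the path $S$ is a simple random walk bridge independent of $t=(t_k)$. The ballot theorem gives the classical value $\gamma(A)=1/(n+1)$ (Hodges, 1955). In particular $p(n,1)=2/(n+1)$.

**Nonlinear Rewards.** The cyclic shift of Dvoretzky and Motzkin (1947) shows that even a small amount of nonlinearity makes the capacity infinite.

**Proposition 1.** *For every $z\in\mathbb R^N$ with distinct entries, some map $s\mapsto s-a(s-b)_++a(s-b')_+$, applied to each entry, sends $z$ into $A$.*

*Proof.* Let $k\in\{0,\dots,N-1\}$ minimize $S_k$. If $k=0$, take $a=0$. Otherwise take $t_{k+1}<b<b'<t_k$ and $a$ large. The top $k$ entries move to the bottom and keep their order. The new walk is the cyclic shift of $S$ at its minimum, which is nonnegative. ∎

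**Turning the Direction.** The following heuristic explains the answer for linear rewards. Put $L=\log n$. Turning $\theta$ by an angle $\alpha$ moves rank $k$ by about $\varepsilon k$, where $\varepsilon=\alpha\sqrt L$. This changes $S_k$ by about $\sqrt{\varepsilon k}$. A nonnegative bridge comes that close to zero with probability about $\sqrt\varepsilon$ on each dyadic scale, so dominance survives with probability $e^{-\Theta(L\sqrt\varepsilon)}$. Setting $L\sqrt\varepsilon=d$ gives $\alpha=d^2/L^{5/2}$. We therefore expect about $\alpha^{-(d-1)}$ independent trials, each with success probability $1/n$.

## 4. Statistical Analysis

For $a>0$ define
$$\Lambda_a=\frac1n\left(\frac{a\log^{5/2}n}{d^2}\right)^{d-1}.$$

**Theorem 1 (Probability of Spurious Dominance).** *There are absolute constants $c,C,n_0>0$ and a sequence $\eta_n\to0$ such that, for $n\ge n_0$ and $2\le d\le3\log n/\log\log n$,*
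$$\frac1{1+\eta_n+1/\Lambda_c}\;\le\;p(n,d)\;\le\;\Lambda_C .$$

The lower bound is proved in Appendix B and the upper bound in Appendices C and D. The stated range contains the threshold, and monotonicity covers larger $d$.

**Corollary 1 (Capacity of Unpaired AOT).**

1. *For fixed $d$, $p(n,d)\asymp(\log n)^{5(d-1)/2}/n$ as $n\to\infty$.*
2. *Let $d\sim\lambda\log n/\log\log n$. If $0<\lambda<2$ then $p(n,d)=n^{\lambda/2-1+o(1)}$. If $\lambda>2$ then $p(n,d)\to1$.*
3. *There are absolute constants $0<b_1<b_2$ such that, as $d\to\infty$,*
$$\inf_{n\le(b_1d\log^5d)^{d/2}}p(n,d)\to1,\qquad\sup_{n\ge(b_2d\log^5d)^{d/2}}p(n,d)\to0.$$

Thus, with only logarithmically many parameters, a training quantile plot on which chosen rewards dominate rejected rewards is not by itself evidence of a preference.

**Remark 1.** This is consistent with the parametric rate of Melnyk et al., which assumes bounded parameters and rewards. By Jensen's inequality, (1) is at least $h(\langle\theta,\bar Z_+-\bar Z_-\rangle)$, where $\bar Z_\pm$ are the two sample means. A small logistic loss therefore needs $\beta|\theta|\gtrsim\sqrt{n/d}$. Dominance itself is scale invariant, so it occurs for arbitrarily small $\theta$.

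## 5. Conclusion

Letting the model choose the matching raises the capacity of a linear reward from $2d$ to $d^{(1/2+o(1))d}$. The exponent $5/2$ in Theorem 1 has two sources. The Gaussian tail contributes $1/2$, and the near returns to zero of a nonnegative walk contribute $2$.

## Appendix A. Limitations

Theorem 1 concerns Gaussian features, and we make no claim that it is distribution-free. It gives the existence of a dominating direction and does not say that gradient descent finds one. It treats the full-sample objective, which is the one in the statistical analysis of Melnyk et al. If minibatches are drawn with replacement, a vanishing expected loss forces every chosen reward above every rejected reward, and the capacity is again linear.

## Appendix B. Proof of the Lower Bound

**Conventions.** In all appendices $n$ is large, $L=\log n$, and $c,C$ are positive absolute constants that may change from line to line. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Uniformly in $2\le d\le3L/\log L$ we have $d\log(L/d)=o(L)$. Hence, for fixed $a$,
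$$\Lambda_a=n^{-1+o(1)}L^{(d-1)/2}.\tag{2}$$
The map $z=(u,v)\mapsto z^*=(-v,-u)$ preserves $\gamma$ and $A$. The walk of $z^*$ is $S^*_k=S_{N-k}$.

We use two standard facts about walks.

**(W1)** A simple random walk started at $s\ge0$ stays nonnegative for $T$ steps with probability at most $C(s+1)/\sqrt T$.

**(W2)** Let $R$ be the walk conditioned to stay positive. It starts at $1$ and moves from $x$ to $x\pm1$ with probability $(x\pm1)/(2x)$. It follows a given positive $l$-step path from $x$ to $x'$ with probability $2^{-l}x'/x$. It is a submartingale, and $R_k^2-3k$ is a martingale. By Doob's inequality, $\mathbb E\max_{k\le l}R_k^2\le4(1+3l)$.

We apply the second moment method to the set of dominating directions, as in work on exceptional times (Schramm and Steif, 2010). Let $z,z'\sim\gamma$ be $\rho$-correlated, and put $\alpha=\sqrt{1-\rho^2}$. By the Hermite expansion, for any set $E$, the probability $\mathbb P(z,z'\in E)$ is a power series in $\rho$ with nonnegative coefficients. It is therefore nondecreasing on $[0,1]$, and its value at $\rho$ is at most its value at $|\rho|$.

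**Lemma 1 (Nearby Directions).** *There is $c_1\in(0,1]$ such that, with $\varepsilon=\alpha\sqrt L$,*
$$\mathbb P(z,z'\in A)\le\frac Cn\exp\Big(-c_1L\sqrt{\min(\varepsilon,1)}\Big).$$

*Proof.* By monotonicity, we may assume $\rho\ge0$ and $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. We may also assume $\varepsilon\ge L^{-2}$, since otherwise the bound $\gamma(A)$ suffices.

*Step 1: a simpler noise.* Cover $[0,2\sqrt L]$ by consecutive intervals of length $\alpha$ contained in $[0,3\sqrt L]$, which we call bins. There are at most $3L^3$ of them. Let $T$ be the one-dimensional Ornstein–Uhlenbeck operator with correlation $\rho$. Let $\Pi$ average a function over each bin with Gaussian weight, and leave it unchanged outside the bins.

For $x,y$ in the same bin $I$, we have $|y-\rho x|\le\alpha+3\alpha^2\sqrt L\le4\alpha$ and $\phi(y)/\int_I\phi\le e^3/\alpha$. Hence, for an absolute $c_0\in(0,1)$,
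$$\frac1\alpha\phi\Big(\frac{y-\rho x}\alpha\Big)\ge c_0\frac{\phi(y)}{\int_I\phi}.$$
Comparing the Dirichlet forms of these reversible kernels gives $\mathrm{Id}-T\succeq c_0(\mathrm{Id}-\Pi)$. Thus
$$0\preceq T\preceq P:=(1-c_0)\mathrm{Id}+c_0\Pi .$$
The order of positive operators is preserved by tensor powers. So $\mathbb P(z,z'\in A)\le\langle\mathbf 1_A,P^{\otimes N}\mathbf 1_A\rangle$.

Condition on the bin of each coordinate, and on the values of the coordinates outside all bins. This information is preserved by $P^{\otimes N}$. Each bin $I$ occupies a time interval of the walk. On these intervals $S$ consists of independent bridges with known endpoints, and elsewhere it is determined. Let $q_I$ be the conditional probability that the bridge of $I$ stays nonnegative.

The operator $P^{\otimes N}$ resamples each coordinate within its bin with probability $c_0$. It acts independently on different bins and has spectral gap $c_0$ on each. Both copies of the bridge of $I$ are therefore nonnegative with probability at most
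$$q_I^2+(1-c_0)q_I(1-q_I)=q_I\big(1-c_0(1-q_I)\big).$$
Consequently
$$\mathbb P(z,z'\in A)\le\mathbb E\Big[\mathbf 1_A(z)\prod_I\big(1-c_0(1-q_I)\big)\Big].\tag{3}$$

*Step 2: bin sizes.* By Chernoff bounds, the following hold outside an event of probability $n^{-2}$ that depends only on $t$:

- $N\bar\Phi(t_k)\in[k/2,2k]$ for all $k\in[n^{1/4},n^{1/2}]$;
- every bin with expected count at least $n^{1/5}$ has a count within a factor $2$ of its mean.

For such $k$ we get $\sqrt L/2\le t_k\le2\sqrt L$. The bin of $t_k$ then has Gaussian mass of order $\alpha\phi(t_k)\asymp\varepsilon\bar\Phi(t_k)$. It therefore holds between $c\varepsilon k$ and $C\varepsilon k$ points, with constants independent of $\varepsilon_0$. Fix such a $t$. The time intervals of the bins are now deterministic.

Given $A$, the first $n$ steps of $S$ follow a given nonnegative path ending at $s$ with probability
$$(s+1)\binom{n+1}{(n-s)/2}\Big/\binom{2n}n\le C(s+1)2^{-n}.$$
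By (W2), we may replace $S+1$ by $R$ up to time $n$, at the cost of a constant factor.

*Step 3: one scale.* Let $k=2^j$ with $[k,2k]\subset[n^{1/4},n^{1/2}]$. Let $F_j\in[0,1]$ be the product of the factors in (3) whose time intervals lie in $[k,2k]$. We claim that, for an absolute $c_2\in(0,1/2)$,
$$\mathbb E[F_j\mid R_k]\le1-c_2\sqrt\varepsilon\qquad\text{when }R_k^2\le10k.\tag{4}$$

Let $a=\lceil\sqrt{\varepsilon k}\rceil$, and let $\tau$ be the first time from $k$ on at which $R\le a$. If $R_k=x>a$, then $\mathbb P(\tau\le3k/2)$ is $a/x$ times the probability that a simple walk descends by $x-a$ within $k/2$ steps. If $x\le a$, then $\tau=k$. In both cases $\mathbb P(\tau\le3k/2)\ge c\sqrt\varepsilon$.

On this event, let $[l,l+m]$ be the first bin interval starting at or after $\tau$. Then $m\asymp\varepsilon k$ and $l+m\le\tau+C\varepsilon k\le2k$. By (W2) and Markov's inequality, both $R_l$ and $R_{l+m}$ are at most $C\sqrt m$ with conditional probability at least $1/2$. When this happens, the reflection principle and the local limit theorem for a simple walk $\xi$ give
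$$1-q_I=\frac{\mathbb P(\xi_m=R_{l+m}+R_l)}{\mathbb P(\xi_m=R_{l+m}-R_l)}\ge c,$$
since $m\ge cn^{1/4}/L^2$ is large. This proves (4).

*Step 4: all scales.* Put $\delta=\frac25c_2\sqrt\varepsilon\le\frac14$, $\lambda_j=R_{2^j}^2/2^j$ and $V_j=1+\delta\lambda_j$. By (4) and (W2),
$$\mathbb E[F_jV_{j+1}\mid R_0,\dots,R_{2^j}]\le1-\tfrac52\delta\,\mathbf 1_{\{\lambda_j\le10\}}+\tfrac\delta2(\lambda_j+3)\le(1-\delta)V_j.$$
There are at least $L/4$ admissible values of $j$. Also $V_j\ge1$ and $\mathbb EV_j\le2$. Hence $\mathbb E\prod_jF_j\le2e^{-\delta L/4}$, and (3) is at most $n^{-2}+Cn^{-1}e^{-\delta L/4}$. ∎

For distant directions we first truncate. Let $\mu_i=\mathbb E_\gamma u^{(i)}$, and set
$$B=\Big\{z:\sum_i\big[(u^{(i)}-\mu_i)^2+(v^{(i)}-\mu_i)^2\big]\le\log^2L\Big\}.$$

**Lemma 2 (Typical Quantiles).** *Both $\gamma(B)$ and $\gamma(B\mid A)$ are at least $1-C/\log L$.*

*Proof.* Bobkov and Ledoux (2019, Corollary 6.14) show that the empirical measure of $n$ standard normal variables has expected squared $W_2$ distance at most $C(\log\log n)/n$ from the normal law. Applied to two independent samples, this gives $\sum_i\operatorname{Var}u^{(i)}\le C\log L$. By Markov's inequality and the symmetry $z\mapsto z^*$, it suffices to show that
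$$\mathbb E[(u^{(i)}-\mu_i)^2\mid A]\le C\operatorname{Var}u^{(i)}.$$

Write $u^{(i)}=t_a$ and $s=S_a=2i-a$. Put $b=i(n+1-i)/(n+1)\ge1/2$. Conditioning on $A$ multiplies the law of $(t,a)$ by the density $(n+1)\gamma(A\mid a)$. This density vanishes for $s\le0$. For $s\ge1$, the ballot theorem applied before and after step $a$ shows that it equals
$$(n+1)\,\frac si\cdot\frac{s+1}{n-i+s+1}\le\frac{2s^2}b.$$

Under $\gamma$, the variable $i-s$ is $\mathrm{Bin}(n,U)$ with $U\sim\mathrm{Beta}(i,n+1-i)$. The binomial and beta fourth moments give $\mathbb Es^4\le Cb^2$, so the density has bounded $L^2$ norm. The law of $u^{(i)}$ is log-concave, so its fourth central moment is at most $C(\operatorname{Var}u^{(i)})^2$. Cauchy–Schwarz completes the proof. ∎

Let $A'=A\cap B$ and $K(\rho)=\mathbb P(z,z'\in A')/\gamma(A')^2$. The next proof uses the familiar bound on a divergence after Gaussian smoothing in terms of a coupling, as in Feldman et al. (2018).

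**Lemma 3 (Distant Directions).** *For $0\le\rho<1$,*
$$K(\rho)\le\gamma(B)^{-1}\exp\Big(\frac{4\rho\log^2L}{1-\rho}\Big).$$

*Proof.* Draw $\xi\sim\gamma(\cdot\mid A')$ and $\xi'\sim\gamma(\cdot\mid B)$. Sort the two halves of each vector, and apply the same pair of uniform random permutations to both vectors. This preserves both laws and ensures $|\xi-\xi'|\le2\log L$.

Let $g_x$ be the density of $\mathcal N(\sqrt\rho\,x,(1-\rho)I_N)$, and let $g$ be the density of $\gamma$. Then $\mathbb Eg_{\xi'}\le g/\gamma(B)$. The semigroup property and Cauchy–Schwarz give
$$K(\rho)=\int\frac{(\mathbb Eg_\xi)^2}g\le\frac1{\gamma(B)}\int\frac{(\mathbb Eg_\xi)^2}{\mathbb Eg_{\xi'}}\le\frac1{\gamma(B)}\,\mathbb E\int\frac{g_\xi^2}{g_{\xi'}}=\frac{\mathbb E\,e^{\rho|\xi-\xi'|^2/(1-\rho)}}{\gamma(B)}.\qquad∎$$

**Proof of the lower bound in Theorem 1.** The second moment inequality for the spherical measure of $\{\theta:Z\theta\in A'\}$ gives $p(n,d)\ge1/\mathbb EK(|\rho|)$. Here $\rho$ is the inner product of two independent uniform unit vectors. The density of $\alpha=\sqrt{1-\rho^2}$ is $\alpha^{d-2}$ times an increasing function, so $\mathbb P(\alpha\le s)\le s^{d-1}$.

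Put $\kappa=c_1/4$ and split the expectation into three ranges. In the first two we use Lemma 1 and $\gamma(A')\ge1/(2n+2)$.

*Range $\alpha\le L^{-1/2}$.* The contribution is at most
$$Cn\,\mathbb Ee^{-c_1L^{5/4}\sqrt\alpha}\le Cn\int_0^\infty e^{-s}\Big(\frac{s^2}{c_1^2L^{5/2}}\Big)^{d-1}ds=\frac{Cn\,(2d-2)!}{(c_1^2L^{5/2})^{d-1}}\le\frac{C^{d-1}}{\Lambda_1}.$$

*Range $L^{-1/2}<\alpha\le L^{\kappa-1/2}$.* Since $L^{\kappa d}\le n^{3\kappa}$, the contribution is at most $Cn^{1-c_1+3\kappa}L^{-(d-1)/2}$. By (2), this is at most $1/\Lambda_1$.

*Range $\alpha>L^{\kappa-1/2}$.* Here $1-|\rho|\ge\alpha^2/2$, so Lemma 3 gives $K\le\exp(L^{1-\kappa})$. If $d\le L/\log L$, this is at most $1/\Lambda_1$ by (2). If $d>L/\log L$, we use $\mathbb P(|\rho|>s)\le e^{-(d-1)s^2/2}$. The part $|\rho|>1/2$ then contributes $o(1)$. By Lemmas 2 and 3, the rest contributes at most
$$\gamma(B)^{-1}\,\mathbb Ee^{8|\rho|\log^2L}=1+o(1).$$

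Altogether $\mathbb EK(|\rho|)\le1+o(1)+1/\Lambda_c$, uniformly in $d$. ∎

## Appendix C. Proof of the Upper Bound

Set $\varepsilon=(d/L)^2\le9/\log^2L$ and $\alpha=\varepsilon/\sqrt L=d^2/L^{5/2}$. The sphere is covered by $(C/\alpha)^{d-1}$ caps of angular radius $\arctan\alpha$. Let $z\sim\gamma$, and let $W$ be an independent $N\times(d-1)$ standard Gaussian matrix with rows $W_i$. By rotation invariance, it suffices to prove
$$\mathbb P(\mathcal C)\le e^{Cd}/n,\qquad\mathcal C=\{z+\alpha Ww\in A\text{ for some }|w|\le1\}.\tag{5}$$

**Step 1: Regular Ranks.** Let $U_k=\bar\Phi(t_k)$ and $U_0=0$. Call $k$ *regular* if
$$|l|/2\le N|U_{k+l}-U_k|\le2|l|\qquad\text{whenever }|l|\ge\sqrt k\text{ and }0\le k+l\le N.$$
The variable $|U_{k+l}-U_k|$ has the law of $U_{|l|}$. Chernoff bounds therefore show that $k$ is irregular with probability at most $Ce^{-c\sqrt k}$.

Let $j_*$ be a large absolute constant. Let $j_0\ge j_*$ be the least integer such that all ranks in $[2^{j_0},N/8]$ are regular for both $z$ and $z^*$. Then $j_0$ depends only on $t$, and $\mathbb E2^{j_0}\le C$. Put $j_1=\lfloor\log_2(N/16)\rfloor$. We will show
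$$\mathbb P(\mathcal C\mid t)\le n^{-2}+e^{Cd}\,2^{j_0-j_1},\tag{6}$$
which implies (5). We may assume $j_0\le j_1$. For $j_0\le j\le j_1$, set
$$\Delta_j=[2^j,2^{j+1})\cap\mathbb Z,\qquad m_j=\varepsilon2^j+2^{j/2}.$$

For $k\in\Delta_j$, regularity with $l=-k$ gives $1/N\le U_k\le2k/N\le1/4$. Hence $0<t_k\le2\sqrt L$, and $\phi(t_k)\le(1+t_k)U_k\le6k\sqrt L/N$. If $|t_i-t_k|\le r\alpha$, then $|U_i-U_k|\le r\alpha\,\phi(t_k)e^{2r\varepsilon}$. Regularity now gives
$$|t_i-t_k|\le r\alpha\quad\Longrightarrow\quad|i-k|\le\sqrt k+12r\varepsilon k\,e^{2r\varepsilon}.\tag{7}$$

**Step 2: The Cost of Repairing Violations.** Condition on $z$, and define the smoothed walk
$$\bar S_k=\sum_i\sigma_i\,\Phi\Big(\frac{z_i-t_k}{\sqrt2\,\alpha}\Big).$$
Let $k_j$ minimize $\bar S$ on $\Delta_j$, and put $D_j=-\bar S_{k_j}/\sqrt{m_j}$. We claim that, for an absolute constant $C_1$,
$$\mathbb P(\mathcal C\mid z)\le\exp\Big(d-\sum_j(D_j/C_1-1)_+\Big).\tag{8}$$

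Put $a_{ij}=(z_i-t_{k_j})/\alpha$. For large $j_*$ and $n$, (7) with $r=1$ gives $t_{k_j}-t_{k_{j+2}}>\alpha$. This separation gives the first bound below, and (7) for all $r$ gives the second:
$$\sup_{s\in\mathbb R}\sum_je^{-(a_{ij}+s)^2/8}\le C,\qquad\sum_ie^{-a_{ij}^2/12}\le Cm_j.\tag{9}$$

For a set $\mathcal J$ of scales and $|w|\le1$, define
$$\Psi_i(w)=\sum_{j\in\mathcal J}\frac1{\sqrt{m_j}}\,\Phi\Big(\frac{a_{ij}+\langle W_i,w\rangle}{\sqrt{2-|w|^2}}\Big),\qquad G(w)=\sum_i\sigma_i\big(\Psi_i(w)-\Psi_i(0)\big).$$
The denominator is chosen so that $\mathbb E\Psi_i(w)=\Psi_i(0)$. For fixed $w$, the number $\Psi_i(w)$ is a nondecreasing function of $(z+\alpha Ww)_i$, and it is the same function for all $i$. So $z+\alpha Ww\in A$ implies $\sum_i\sigma_i\Psi_i(w)\ge0$, that is,
$$G(w)\ge\sum_{j\in\mathcal J}D_j.\tag{10}$$

We now bound the supremum of $G$. Write $b_{ij}=a_{ij}+\langle W_i,w\rangle$. For a unit vector $\mathbf e$, differentiation gives
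$$|\partial_{\mathbf e}\Psi_i(w)|\le C\big(1+|\langle W_i,\mathbf e\rangle|\big)H_i,\qquad H_i=\sum_{j\in\mathcal J}m_j^{-1/2}e^{-b_{ij}^2/8}.$$
By (9), $H_i\le C$ and $H_i^2\le C\sum_{j\in\mathcal J}m_j^{-1}e^{-b_{ij}^2/8}$. Also $\mathbb Ee^{-b_{ij}^2/4}\le e^{-a_{ij}^2/6}$. For integers $q\ge2$, Cauchy–Schwarz and (9) therefore yield
$$\sum_i\mathbb E|\partial_{\mathbf e}\Psi_i(w)|^q\le C^qq!\sum_{j\in\mathcal J}m_j^{-1}\sum_ie^{-a_{ij}^2/12}\le C^qq!\,|\mathcal J|.$$
Integrating along segments and applying Bernstein's inequality, we obtain
$$\mathbb P\big(|G(w)-G(w')|>C|w-w'|(|\mathcal J|+s)\big)\le2e^{-s}.$$

Now chain from $G(0)=0$ along $2^{-l}$-nets of the unit ball, which have size at most $(3\cdot2^l)^d$. At level $l$, use the last inequality with $s+Cdl$ in place of $s$. Summing over $l$ gives, for $s\ge0$,
$$\mathbb P\Big(\sup_{|w|\le1}G(w)\ge C_1(|\mathcal J|+d+s)\Big)\le e^{-s}.$$
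Taking $\mathcal J=\{j:D_j>C_1\}$ and using (10) proves (8).

By symmetry, (8) also holds with the quantities $D_j^*$ of $z^*$. Let $\zeta_j,\zeta_j^*$ be standard exponential variables, independent of each other and of everything else. The geometric mean of the two bounds reads
$$\mathbb P(\mathcal C\mid z)\le e^d\,\mathbb P\big(D_j\le C_1(1+2\zeta_j),\ D_j^*\le C_1(1+2\zeta_j^*)\text{ for all }j\ \big|\ z\big).\tag{11}$$

**Step 3: Removing the Smoothing.** Let $\mathcal H$ be the event that $|S_i-S_k|\le5\sqrt{L|i-k|}$ for all $i,k$. Hoeffding's inequality for sampling without replacement gives $\mathbb P(\mathcal H^c\mid t)\le n^{-2}$. Define
$$l_{jr}=\min(50rm_j,\,2^{j-1}),\qquad\Omega_j(k)=\sum_{r\ge1}e^{-r}\max_{|i|\le l_{jr}}|S_{k+i}-S_k|.$$

For a standard normal $g$ we have $\bar S_k=\mathbb E_gS_{k(g)}$, where $k(g)=\#\{i:z_i>t_k+\sqrt2\alpha g\}$. Let $k\in\Delta_j$. For an integer $r\ge1$, the event $r-1<\sqrt2|g|\le r$ has probability at most $e^{-(r-1)^2/4}$. On it, (7) gives
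$$|k(g)-k|\le1+\sqrt k+12r\varepsilon k\,e^{2r\varepsilon}.$$
For $r\le\varepsilon^{-1/2}$, this is at most $l_{jr}$. On $\mathcal H$, the larger values of $r$ contribute at most $C\sqrt{Lm_j}\,e^{-1/(8\varepsilon)}$ to $|\bar S_k-S_k|$. Since $1/\varepsilon\ge(\log^2L)/9$, that contribution is at most $\sqrt{m_j}$. Thus, on $\mathcal H$,
$$|\bar S_k-S_k|\le C\,\Omega_j(k)+\sqrt{m_j}.$$

On $\mathcal H$, the inequality $D_j\le C_1(1+2\zeta_j)$ therefore implies the event
$$E_j=\{S_k\ge-\Xi_j(k)\text{ for all }k\in\Delta_j\},\qquad\Xi_j(k)=C_2\big(\Omega_j(k)+\sqrt{m_j}\,(1+\zeta_j)\big).\tag{12}$$
Here $C_2$ is absolute and does not depend on $j_*$. The same argument for $z^*$ gives events $E_j^*$.

These events involve at most the first $N/4$ steps of $S$ and of $S^*$. By the local limit theorem, those steps have bounded joint density with respect to two independent simple random walks.

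Put $\delta_j=\sqrt{m_j/2^j}\le\sqrt\varepsilon+2^{-j/4}$. These numbers are as small as we wish when $j_*$ and $n$ are large, and $\sum_j\delta_j\le CL\sqrt\varepsilon+C\le Cd$. Applying Lemma 4 below to each of the two walks turns (11) into (6). ∎

## Appendix D. Persistence Above a Soft Barrier

**Lemma 4.** *Let $S$ be a simple random walk from $0$, and let $\zeta_j$ be independent standard exponentials, independent of $S$. For numbers $m_j\ge1$, define $E_j$ by (12), and put $\delta_j=\sqrt{m_j/2^j}$. There are $\delta_0\in(0,1)$ and $C$, depending only on $C_2$, such that if $1\le j_0\le J$ and all $\delta_j\le\delta_0$, then*
$$Q_J:=\mathbb P\Big(\bigcap_{j=j_0}^JE_j\Big)\le C\,2^{(j_0-J)/2}\exp\Big(C\sum_{j=j_0}^J\delta_j\Big).$$

*Proof.* Set $Q_J=1$ for $J<j_0$. Let $\mathcal F_j$ be generated by the walk up to time $2^{j-1}$ and by the $\zeta_i$ with $i<j$. Then $E_i\in\mathcal F_j$ for $i\le j-3$.

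*Step 1: the barrier at a hitting time.* Fix $j$ and an integer $y\ge1$, and let $\tau=\tau_y=\min\{k\ge2^j:S_k\le-y\}$. For $J\ge j$, let $M_y$ be the event that $S_{\tau+i}\ge S_\tau$ for $0\le i\le2^J$. By (W1), $\mathbb P(M_y\mid\mathcal F_j)\le C2^{-J/2}$. We claim that
$$\mathbb E[\Xi_j(\tau)^2\mid\mathcal F_j]\le Cm_j,\qquad\mathbb E[\Xi_j(\tau)^2\,\mathbf 1_{M_y}\mid\mathcal F_j]\le Cm_j2^{-J/2}.\tag{13}$$
Let $1\le l\le2^{j-1}$. All estimates in this step are conditional on $\mathcal F_j$.

The forward oscillation $O_+=\max_{0\le i\le l}|S_{\tau+i}-S_\tau|$ satisfies $\mathbb EO_+^2\le4l$. Applying (W1) at time $\tau+l$, and then (W2), gives
$$\mathbb E[O_+^2\mathbf 1_{M_y}]\le C2^{-J/2}\,\mathbb E\max_{i\le l}R_i^2\le Cl\,2^{-J/2}.$$

The backward oscillation $\max_{0\le i\le l}|S_{\tau-i}-S_\tau|$ is at most
$$\max_{0\le i\le\min(l,\,\tau-2^j)}(S_{\tau-i}-S_\tau)+\max_{0\le i\le l}|S_{2^j-i}-S_{2^j}|.$$
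The second term has second moment at most $4l$. The first vanishes if $S_{2^j}\le-y$. Otherwise we use a discrete form of the time reversal of Williams (1974).

The expected number of visits to $-y+x$ between times $2^j$ and $\tau$ is at most $2x$. So, for a positive nearest-neighbor path $x_1=1,x_2,\dots,x_i$,
$$\mathbb P\big(\tau-2^j\ge i,\ S_{\tau-r}+y=x_r\text{ for }1\le r\le i\big)\le2x_i\,2^{-i}.$$
The right side is the probability that $R$ begins with this path. Sum over the paths that reach a given height for the first time at their last step. This shows that the first term is stochastically dominated by $\max_{i\le l}R_i$.

The backward oscillation therefore has second moment at most $Cl$. Both it and $\zeta_j$ are independent of $M_y$. Minkowski's inequality in the definition of $\Omega_j$ now gives (13).

*Step 2: the last negative scale.* On $\bigcap_{j_0\le j\le J}E_j$, consider the last $j\in[j_0,J]$ for which $\min_{\Delta_j}S<0$.

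*There is no such $j$.* By (W1) at time $2^{j_0}$, this has probability at most $C2^{(j_0-J)/2}$.

*It satisfies $j<J$.* Let $-y$ be the minimum on $\Delta_j$. Then $\tau_y\in\Delta_j$, the event $M_y$ holds, and $E_j$ forces $\Xi_j(\tau_y)\ge y$. Keep also the events $E_i$ with $i\le j-3$. By (13), this case has probability at most
$$C\,Q_{j-3}\,2^{-J/2}\sum_{y\ge1}\min(1,m_j/y^2)\le C\delta_j\,2^{(j-J)/2}Q_{j-3}.$$

*It equals $J$.* Let $y=\lceil\sqrt{\delta_J}\,2^{J/2}\rceil$. Given $\mathcal F_J$, each value of $\min_{\Delta_J}S$ has probability at most $C2^{-J/2}$, because this minimum contains the independent summand $S_{2^J}-S_{2^{J-1}}$. So it lies in $(-y,0)$ with probability at most $C\sqrt{\delta_J}$. If it is at most $-y$, then $E_J$ forces $\Xi_J(\tau_y)\ge y$, which has probability at most $C\delta_J$ by (13). This case contributes at most $C\sqrt{\delta_0}\,Q_{J-3}$.

*Step 3: the recursion.* Let $x_J=\max_{i\le J}2^{(i-j_0)/2}Q_i$. The three cases give
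$$x_J\le C+C\sum_{j=j_0}^{J-1}\delta_jx_j+C\sqrt{\delta_0}\,x_J.$$
Choose $\delta_0$ so that the last coefficient is at most $1/2$. The discrete Gronwall inequality then proves the lemma. ∎

## Appendix E. Proof of Corollary 1

Part 1 follows from Theorem 1 and $p(n,1)=2/(n+1)$. Part 2 follows from Theorem 1, (2) and monotonicity in $d$.

For part 3, let $d\to\infty$. If $n\le d$, the differences $Z_i-Z_{n+i}$ are almost surely linearly independent, so $p(n,d)=1$. If $n>d>3L/\log L$, then $p(n,d)\to1$ by part 2 and monotonicity in $d$.

In the remaining range, Theorem 1 applies and $L\ge5d/2$. For such $L$, the function
$$\log\Lambda_a=-L+(d-1)\log(aL^{5/2}/d^2)$$
is decreasing in $L$. For fixed $b>0$, the value $L=\frac d2\log(bd\log^5d)$ and all larger values lie in this range. At that value,
$$\log\Lambda_a=\frac d2\Big(\log\frac{a^2}{32b}+o(1)\Big).$$
With $c,C$ as in Theorem 1, any $0<b_1<c^2/32$ and any $b_2>C^2/32$ satisfy part 3. ∎
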